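# The Minimax Regret of Model Averaging for Misspecified Positive-Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning by model averaging for Positive-Unlabeled (PU) data combines logistic coefficient vectors with weights chosen by a nonconcave likelihood. We determine how accurate such weights can be. Suppose there are $n$ target observations, $M$ sources and $p$ covariates, the linear predictors are bounded, and the best average is within Kullback–Leibler divergence $\xi$ of the truth. Then the minimax regret has order
$$\psi+\sqrt{\xi\min\{p,\log(eM)\}/n},$$
where $\psi$ is the classical rate of convex aggregation. The lower bound applies to every procedure that outputs a coefficient vector. The likelihood weights attain it without knowing $\xi$, and no logarithmic factor is lost. The upper bound rests on a new estimate of the Gaussian width of the near-minimizers of a nonconvex risk. We extend it to $K$-fold cross-validation and show that averaging probabilities removes the second term.

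## 1 Introduction

PU data arise when only some positive cases are ever confirmed, as with detected fraud or recorded sightings of a species. The remaining observations mix positives with negatives. Ward et al. (2009) derived the likelihood that a logistic model for the true label induces on such data, and Song and Raskutti (2020) studied its penalized version. This likelihood has a non-canonical link and is not concave in the coefficients.

Small PU samples carry little information, so it is natural to borrow from other data sets. Liu, Liao and Fang (2025) proposed TLMA-PU, which averages the coefficients fitted on the target and on $M$ sources, with weights chosen by cross-validating the PU likelihood. They proved that the Kullback–Leibler (KL) divergence of the result, divided by that of the best average, tends to one. They require the best divergence to dominate $pM^{1/2}\underline n^{-1/2}$, where $\underline n$ is the smallest sample size. This leaves open the size of the *regret*, which is the difference between the two divergences, and whether another rule could make it smaller.

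Two lines of work bear on this question. The first concerns convex losses. Tsybakov (2003) found the optimal rate of convex aggregation for squared loss, and Lecué (2013) and Bellec (2019) showed that empirical risk minimization attains it. Rigollet (2012) treated KL aggregation in canonical generalized linear models, including fully labeled logistic regression. These rates do not depend on the degree of misspecification. Peng (2025) gives finite-sample bounds for Mallows model averaging, again under squared loss.

The second line concerns what happens when curvature is lost. It has long been known that competing minimizers cause slow rates (Lee, Bartlett and Williamson, 1998). Rakhlin, Sridharan and Tsybakov (2017) indexed the minimax regret by the approximation error, for unrestricted estimators. Closest to our lower bound, Marsden, Duchi and Valiant (2021) studied estimators confined to a parametric model, extending Hazan, Koren and Levy (2014). For logistic regression with total variation misspecification $\gamma$, they obtained a bound of order $\sqrt{\gamma/n}$ when $n$ is at most exponential in the parameter radius. For smooth nonconvex losses they obtained $n^{-3/4}$. Neither bound grows with the dimension or the number of candidates.

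In summary, we find the minimax regret of PU model averaging jointly in $n$, $M$, $p$ and $\xi$. Our contributions are the following.

- **Lower Bound.** No estimator of the coefficients has worst-case regret of smaller order than $\psi+\sqrt{\xi\min\{p,\log(eM)\}/n}$. With one source and fixed $\xi>0$, this is $n^{-1/2}$, against $n^{-1}$ for fully labeled data.
- **Matching Upper Bound.** The likelihood weights attain this rate. Standard localization gives a misspecification term $\sqrt{\xi M/n}$ when $M$ is moderate. We replace $M$ by $\log(eM)$, which is the main technical result.
- **Cross-Validation and Probability Averaging.** The same remainder appears in an oracle inequality for the $K$-fold criterion, with no consistency assumption on any fit. A mixture of fitted probabilities has regret of order $\psi$, so the second term is the cost of reporting a single logistic model.

Section 2 describes the model. Section 3 states the lower and upper bounds, Section 4 gives the extensions, and Section 5 concludes. All proofs are in the Supplement Material that follows.

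## 2 Model Averaging for PU Data

### 2.1 Model Setup

We observe independent copies $(x_i,z_i)$, $i\le n$, of $(x,z)\in\mathbb R^p\times\{0,1\}$, where $z=1$ marks a labeled positive. Let $y$ be the true label, $\eta(x)=\Pr(y=1\mid x)$ its probability in the population, and $\pi_1$ the class prior. When positives are labeled completely at random,
$$q(x):=\Pr(z=1\mid x)=\frac{b\,\eta(x)}{1+b\,\eta(x)},\qquad b=\frac{\Pr(z=1)}{\pi_1\Pr(z=0)}.$$
The constant $b>0$ is known. We call the law of $(x,z)$ a *PU law* if $0<q\le b/(1+b)$. Every such law arises in this way: take the population law of $x$ to be that of $x$ given $z=0$, and put $\eta=q/\{b(1-q)\}$.

The logistic working model approximates $q(x)$ by $G(x^\top\beta)$, where
$$G(t)=\frac{be^t}{1+(1+b)e^t}.$$
Up to a term free of $t$, the negative log-likelihood is $\ell(z,t)=-zh(t)+g(t)$, with
$$h(t)=t-\log(1+e^t),\qquad g(t)=\log\{1+(1+b)e^t\}-\log(1+e^t).$$
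Let $\kappa(q,t)$ be the KL divergence from Bernoulli$(q)$ to Bernoulli$(G(t))$. It differs from $\ell(q,t)$ by a function of $q$ alone.

### 2.2 Weight Selection and Regret

Let $\beta^{(0)},\dots,\beta^{(M)}\in\mathbb R^p$, $M\ge1$, be the candidates. We regard them as fixed, which amounts to conditioning on the source data and on any target data used to fit them. Section 4.1 treats reuse of the target sample. For $w$ in the probability simplex $\mathbb W$, put $\beta(w)=\sum_mw_m\beta^{(m)}$. Define
$$\mathrm{OKL}(\beta)=E\,\kappa(q(x),x^\top\beta),\qquad \mathrm{KL}(\beta)=\frac1n\sum_i\kappa(q(x_i),x_i^\top\beta),\qquad \mathrm{CV}(\beta)=\frac1n\sum_i\ell(z_i,x_i^\top\beta).$$
These are the out-of-sample divergence, the in-sample divergence and the validation criterion. We write $\mathrm{OKL}(w)$ for $\mathrm{OKL}(\beta(w))$, and likewise for the others. The *likelihood weights* $\hat w$ are any global minimizer of CV over $\mathbb W$. The regret of an estimator $\hat\beta$ is $\mathrm{OKL}(\hat\beta)-\min_w\mathrm{OKL}(w)$.

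**Remark 2.1.** Regret is a finer measure than the ratio of divergences. In Condition 1 of Liu et al. (2025), the pseudo-true target parameter minimizes OKL over $\mathbb R^p$ and is estimated at rate $\sqrt{p/n}$. With bounded covariates, the target fit alone then has regret $O_p(p/\sqrt n)$, since $\kappa$ is Lipschitz in $t$. Under their Condition 5, its out-of-sample ratio already tends to one without any transfer.

## 3 Minimax Properties

Put $d=\min\{p,\log(eM)\}$ and
$$\psi=\min\Big\{\frac pn,\ \frac Mn,\ \sqrt{\frac{\log(e+M/\sqrt n)}{n}}\Big\},\qquad \rho(\xi)=\psi+\sqrt{\frac{\xi d}{n}}.$$
We use two conditions.

**Condition 1.** $\max_m|x^\top\beta^{(m)}|\le B$ almost surely, for a constant $B>0$.

**Condition 2.** $d\le n$.

Condition 1 keeps the fitted probabilities away from zero and one. It is analogous to Condition 7 of Liu et al. (2025), but does not follow from sub-Gaussian covariates alone. Condition 2 only excludes the case in which $\psi$ is bounded away from zero. We assume nothing about eigenvalues, sparsity, source sample sizes or uniqueness of minimizers. Positive constants $c,C$ depend only on $b$, $B$ and any displayed subscripts, and may change between occurrences.

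### 3.1 Lower Bound under Target Model Misspecification

**Theorem 3.1.** *Suppose Condition 2 holds and $\xi\in[0,1]$. There are candidates and a finite family $\mathcal P$ of PU laws with the following properties.*

*(i) All laws in $\mathcal P$ have the same class prior and the same distribution of $x$, which is supported in $[-1,1]^p$ and satisfies Condition 1.*

*(ii) Under each of them, $\min_w\mathrm{OKL}(w)=\inf_{\beta\in\mathbb R^p}\mathrm{OKL}(\beta)\le\xi$.*

*(iii) Every possibly randomized estimator $\hat\beta\in\mathbb R^p$ satisfies*
$$\max_{P\in\mathcal P}E_P\big\{\mathrm{OKL}(\hat\beta)-\min_w\mathrm{OKL}(w)\big\}\ge c\,\rho(\xi).$$

*When $\xi=0$, the bound also holds for arbitrary estimators of the function $q$.*

The estimator in Theorem 3.1 need not be an average of the candidates. The bound therefore covers TLMA-PU with any number of folds and any penalized target fit. By (i), knowing the class prior and the covariate distribution does not help. The result holds for every $b$ and $B$, however small.

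The family depends on $n$, so there is no conflict with pointwise asymptotics. When the second term of $\rho$ dominates, the risk has exponentially many nearly tied minima, and the root-$n$ convergence of the target fit assumed by Liu et al. (2025) cannot hold uniformly.

### 3.2 Optimality of the Likelihood Weights

**Theorem 3.2.** *Suppose Conditions 1 and 2 hold. Let $\xi=\min_w\mathrm{OKL}(w)$ and $\zeta=\min_w\mathrm{KL}(w)$. Then*
$$E\,\mathrm{OKL}(\hat w)-\xi\le C\rho(\xi),\qquad E\{\mathrm{KL}(\hat w)\mid x_1,\dots,x_n\}-\zeta\le C\rho(\zeta).$$

Theorems 3.1 and 3.2 together show that, for the worst candidates, the minimax regret over PU laws with $\min_w\mathrm{OKL}(w)\le\xi\le1$ has exact order $\rho(\xi)$. If $M\le\min\{p,\sqrt n\}$, it is
$$\frac Mn+\sqrt{\frac{\xi\log(eM)}n}.$$
Thus the fully labeled rate persists until $\xi$ reaches $M^2/\{n\log(eM)\}$, and no further.

Theorem 3.2 follows from a geometric statement. Fix the design and any $q_1,\dots,q_n\in[0,1]$. Let $\mathcal F\subset[-B,B]^n$ be the set of vectors $(x_i^\top\beta(w))_{i\le n}$, $w\in\mathbb W$, and put
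$$L(f)=\frac1n\sum_i\kappa(q_i,f_i),\qquad \zeta=\min_{\mathcal F}L,\qquad S_r=\{f\in\mathcal F:L(f)\le\zeta+r\}.$$
With independent standard normal variables $\gamma_i$, the Gaussian width of $T\subset\mathbb R^n$ is $W(T)=E\sup_{f\in T}n^{-1/2}\sum_i\gamma_if_i$.

**Theorem 3.3.** *Under Conditions 1 and 2, for every $r\ge\psi$,*
$$n^{-1/2}W(S_r)\le C\big\{\sqrt{\zeta d/n}+\sqrt{r\psi}\big\}.$$

The set $S_r$ may be disconnected, and its normalized diameter can be of order $\sqrt{\zeta+r}$. Using only this diameter, the sharp bound of Bellec (2019) gives the misspecification term
$$\sqrt{\min\{\xi p,\ \xi M,\ \log(e+M\xi)\}/n}.$$
The loss can be polynomial. For $p=M=n^{1/3}$ and $\xi=n^{-1/3}$, this term is $n^{-1/2}$, while the true regret is $n^{-2/3}\sqrt{\log n}$. In the same example, $pM^{1/2}n^{-1/2}$ does not tend to zero.

**Remark 3.1.** The loss is nonconvex only where the fit has a large residual. Near-minimizers can therefore spread out only by varying at such points, which form a fraction $O(\zeta+r)$ of the design. The difficulty is that these points change with the fit. We handle this with a chaining argument whose metric changes from cell to cell. The PU form enters Theorems 3.2 and 3.3 only through Lemma S1. On $[-B,B]$, that lemma holds with other constants for any $C^2$ link with $0<G<1$ and $G'>0$, taking $h=\operatorname{logit}G$.

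## 4 Extensions

### 4.1 $K$-Fold Cross-Validation

Split the target sample, independently of the data, into $K$ folds of equal size. Let $\hat\beta^{(0)}_{[k]}$ be any estimator computed without fold $k$, and put
$$\hat\beta_{[k]}(w)=w_0\hat\beta^{(0)}_{[k]}+\sum_{m\ge1}w_m\beta^{(m)}.$$
Let $\hat w_K$ minimize the sum over $k$ of the loss of $\hat\beta_{[k]}(w)$ on fold $k$. We measure performance against the best logistic model:
$$\xi^*=\inf_{\beta\in\mathbb R^p}\mathrm{OKL}(\beta),\qquad \Delta(w)=\frac1K\sum_k\mathrm{OKL}(\hat\beta_{[k]}(w))-\xi^*.$$

**Theorem 4.1.** *Suppose $d\le n/K$ and Condition 1 holds for the sources and for each $\hat\beta^{(0)}_{[k]}$. For every $\epsilon>0$,*
$$E\Delta(\hat w_K)\le(1+\epsilon)E\min_w\Delta(w)+C_{\epsilon,K}\,\rho(\xi^*).$$
*For $M\ge2$, the order of the remainder cannot be improved in the worst case. If $\hat\beta$ is the average with weights $\hat w_K$ that uses a full-sample fit $\hat\beta^{(0)}$, then*
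$$\mathrm{OKL}(\hat\beta)-\xi^*\le2\Delta(\hat w_K)+\frac1{4K}\sum_kE_x\{x^\top(\hat\beta^{(0)}-\hat\beta^{(0)}_{[k]})\}^2.$$

The first inequality quantifies the benefit of transfer. If some average of the sources is close to the best logistic model, the weights exploit it even when the target fit is inconsistent. Under correct specification the remainder is $O(M/n)$ for every $p$.

### 4.2 Averaging Probabilities

Let $q_w(x)=G(x^\top\beta(w))$. For a probability measure $\nu$ on $\mathbb W$, let $q_\nu=\int q_w\,\nu(dw)$. Write $\Lambda(z,u)=-z\log u-(1-z)\log(1-u)$, and let $\hat\nu$ minimize
$$Q(\nu)=\frac1n\sum_i\Big\{\Lambda(z_i,q_\nu(x_i))+\int\Lambda(z_i,q_w(x_i))\,\nu(dw)\Big\}.$$
This is $Q$-aggregation (Rigollet, 2012; Lecué and Rigollet, 2014), applied to the continuum of averaged models. We extend OKL to probability functions in the obvious way.

**Theorem 4.2.** *Under Conditions 1 and 2, $E\,\mathrm{OKL}(q_{\hat\nu})-\min_w\mathrm{OKL}(w)\le C\psi$.*

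By the last statement of Theorem 3.1, this rate is optimal for every $\xi$. The term $\sqrt{\xi d/n}$ is thus exactly the cost of requiring the output to be a logistic model.

## 5 Conclusion

For bounded linear predictors, weights chosen by the PU likelihood are minimax rate optimal at every level of misspecification. Their worst-case regret exceeds the fully labeled rate by $\sqrt{\xi d/n}$. No other rule for choosing coefficients avoids this term, whereas a mixture of probabilities does.

Three questions remain. We have not optimized the dependence on $b$ and $B$. The upper bounds concern global minimizers and do not address computation. Finally, the bound for the refitted estimator in Theorem 4.1 contains a stability term, and we do not know its optimal form.

## Supplement Material

### S1 Preliminaries

For vectors in $\mathbb R^n$, let $\|f\|^2=n^{-1}\sum_if_i^2$. Products of vectors are coordinatewise. We use the following published results.

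**(F1) Gaussian concentration.** If $Y$ is a $\delta$-Lipschitz function of a standard normal vector, then $\Pr(Y-EY>u)\le e^{-u^2/(2\delta^2)}$ for $u>0$.

**(F2) Minoration** (Talagrand, 2014, Proposition 2.4.9). There is a universal $C_S\ge1$ with the following property. If $t_1,\dots,t_j$ are pairwise at distance at least $\epsilon$, and each nonempty set $H_l$ lies within distance $\epsilon/C_S$ of $t_l$, then
$$W\Big(\bigcup_lH_l\Big)\ge\epsilon\sqrt{\log j}/C_S+\min_lW(H_l).$$

**(F3) Comparison.** Let the $\varepsilon_i$ be independent, and either standard normal or centered in $[-1,1]$. Suppose $\sum_i\{\phi_i(\theta)-\phi_i(\theta')\}^2\le\sum_j\{\chi_j(\theta)-\chi_j(\theta')\}^2$ for all $\theta,\theta'$. Then, for any bounded function $m$,
$$E\sup_\theta\Big\{\sum_i\varepsilon_i\phi_i(\theta)+m(\theta)\Big\}\le E\sup_\theta\Big\{2\sum_j\gamma_j\chi_j(\theta)+m(\theta)\Big\}.$$
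Indeed, $\varepsilon_i$ is dominated by $2\gamma_i$ in convex order. The Sudakov–Fernique inequality for processes with equal means then applies (Adler and Taylor, 2007, Theorem 2.2.3).

**(F4) Local width** (Bellec, 2019, Proposition 1). If $T$ is the convex hull of $N\ge2$ points with $\|\cdot\|\le1$, then
$$W(\{f\in T:\|f\|\le s\})\le4\sqrt{\max\{1,\log(4eNs^2)\}}.$$

**(F5) Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Suppose sample laws are indexed by $\tau\in\{\pm1\}^D$, and neighboring laws have KL divergence at most $1/2$. Then every estimator of $\tau$ has expected Hamming error at least $D/4$ for some $\tau$.

Put $\lambda=\log(e+M/\sqrt n)$. Condition 2 implies
$$1/n\le\psi\le2,\qquad d/n\le2\psi.\tag{1}$$
The first part follows from $1\le\lambda\le2\log(eM)$. For the second, note that $d\le\min\{p,M\}$. If $M\le n$, then $d\le2\sqrt n$. If $M>n$, then $\lambda\ge d/3\ge d^2/(3n)$.

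Let $\mu=\min_{[-B,B]}G'>0$. Primes on $\kappa$ denote derivatives in $t$.

**Lemma S1.** *For $q\in[0,1]$ and real $t$, we have $0<G'\le1$, $|h'|\le1$, $|\kappa'|\le1$, $|\kappa''|\le1/4$ and $\kappa(q,t)\ge2\{q-G(t)\}^2$. For $s,t\in[-B,B]$,*
$$\kappa(q,t)-\kappa(q,s)-\kappa'(q,s)(t-s)\ge\big[\mu^2-\mu^{-2}\{q-G(s)\}^2\big](t-s)^2.\tag{2}$$

*Proof.* Let $\sigma$ be the logistic function and $t_b=t+\log(1+b)$. Then
$$G(t)=\frac{b\,\sigma(t_b)}{1+b},\qquad h'=1-\sigma,\qquad\kappa'=(G-q)h',\qquad\kappa''=\sigma'(t_b)-(1-q)\sigma'(t).$$
These identities and Pinsker's inequality give the first claims. With $a=q-G(s)$, the left side of (2) equals
$$\kappa(G(s),t)-a\{h(t)-h(s)-h'(s)(t-s)\}.$$
This is at least $(2\mu^2-|a|/8)(t-s)^2$. Finally, $|a|/8\le\mu^2+a^2/\mu^2$. ∎

In particular, $\kappa(G(s),t)\le(t-s)^2/8$.

### S2 Proof of Theorem 3.1

We build one family for each term of $\rho$ and use whichever gives the larger bound. Unused coordinates are set to zero, and candidates are repeated if necessary.

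**The term $\psi$.** Let
$$s=\min\big\{p,\ n,\ \lfloor\log_2(2+(M-1)/\sqrt n)\rfloor\big\},\qquad k=\big\lfloor\min\{p/s,\ (M+1)2^{-s},\ \sqrt{n/s}\}\big\rfloor.$$
Both are at least one. We have $(M+1)2^{-s}\ge\min\{M,\sqrt n\}/3$ and $s\ge c\min\{p,n,\lambda\}$. By (1),
$$ks\ge\tfrac16\min\{p,M,\sqrt{ns}\}\ge cn\psi.$$

Regard covariates and coefficients as $k\times s$ arrays. The covariate $x$ has a single nonzero column, chosen uniformly and filled with independent random signs. The candidates are the $k2^s\le M+1$ arrays having a single nonzero row, with entries $\pm B$. Condition 1 holds. Averaging one candidate from each row shows that the convex hull contains $[-B/k,B/k]^{k\times s}$.

Put $\theta=\min\{B,1\}\sqrt{s/n}\le B/k$. For $\tau\in\{\pm1\}^{k\times s}$, let $q_\tau(x)=G(\theta x^\top\tau)$. Then $\min_w\mathrm{OKL}(w)=0$. The distribution of $x^\top\tau$ does not depend on $\tau$, so neither does the class prior.

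With $\mathrm{Ham}$ denoting Hamming distance,
$$E\{\theta x^\top(\tau-\tau')\}^2=4\theta^2\,\mathrm{Ham}(\tau,\tau')/s.$$
Neighboring sample laws therefore have divergence at most $n\theta^2/(2s)\le1/2$. Given any estimator $\hat q$, let $q_{\hat\tau}$ be the member of the family nearest to it in $L_2$. Then
$$\mathrm{OKL}(\hat q)\ge2E_x(\hat q-q_\tau)^2\ge\tfrac12E_x(q_{\hat\tau}-q_\tau)^2\ge2\mu^2\theta^2\,\mathrm{Ham}(\hat\tau,\tau)/s.$$
By (F5), the expected regret is at least $cks/n\ge c\psi$ for some $\tau$.

**The term $\sqrt{\xi d/n}$.** We use a product of double wells, a device that Auer, Herbster and Warmuth (1996) used to produce many local minima for a single neuron. Put
$$u(t)=2+2\cosh t,\qquad q_0=\frac{b^2}{b^2+(1+b)u(B/2)}\in\Big(0,\frac b{1+b}\Big).$$
Direct calculation gives $h(t)-h(-t)=t$ and
$$V(t):=\ell(q_0,t)+\ell(q_0,-t)=\log\{b^2+(1+b)u(t)\}-(1-q_0)\log u(t).$$
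The derivative of the right side in $u$ has the sign of $q_0\{b^2+(1+b)u\}-b^2$. Hence $V$ is even and is minimized exactly at $\pm B/2$. Also $V(t)/|t|\to q_0$ as $|t|\to\infty$. We can therefore choose $\epsilon_0>0$, depending only on $b$ and $B$, such that $q_0\pm\epsilon_0\in[q_0/2,\,b/(1+b)]$ and
$$V(t)-V(B/2)\ge\epsilon_0|t|\qquad\text{for }|t|\ge B.\tag{3}$$

Now let $s=\min\{p,\lfloor\log_2(M+1)\rfloor\}$, so that $d/3\le s\le2d$. Let $\alpha=\xi/\max\{1,\sup_q\kappa(q,0)\}$. If $n\alpha<s$, then $\sqrt{\xi d/n}\le Cd/n\le C\psi$, and the first family suffices. So assume $n\alpha\ge s$.

Take the candidates to be $\{\pm B\}^s$. Let $x=0$ with probability $1-\alpha$, and let $x$ equal each of $\pm e_1,\dots,\pm e_s$ with probability $\alpha/(2s)$. For $\tau\in\{\pm1\}^s$, define
$$q_\tau(0)=G(0),\qquad q_\tau(\pm e_l)=q_0\pm\tau_l\epsilon,\qquad\epsilon=c_0\sqrt{s/(n\alpha)}.$$
Neighboring sample laws have divergence at most $Cn\alpha\epsilon^2/s$. This is at most $1/2$ for a small constant $c_0\le\epsilon_0$. Property (i) holds because the perturbations cancel in $\Pr(z=1)$. Moreover,
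$$\mathrm{OKL}(\beta)=\text{const}+\frac\alpha{2s}\sum_{l\le s}\{V(\beta_l)-\epsilon\tau_l\beta_l\}.$$
By (3), each summand attains its global minimum in $[-B,B]$. Since $\mathrm{OKL}(0)\le\xi$, property (ii) follows.

The minimum of each summand is at most $V(B/2)-\epsilon B/2$. If $\tau_l\beta_l\le0$, the summand is at least $V(B/2)$. Thus the regret of $\hat\beta$ is at least $\alpha\epsilon B/(4s)$ times the number of wrong signs. By (F5), for some $\tau$ its expectation is at least
$$\alpha\epsilon B/16\ge c\sqrt{\xi d/n}.\qquad∎$$

### S3 Proof of Theorem 3.3

For $f\in\mathcal F$, define the residual vector $a_f=(q_i-G(f_i))_{i\le n}$. Coordinatewise, $|a_f|\le1$ and $\mu|f-f'|\le|a_f-a_{f'}|\le|f-f'|$. Put $\delta_0=\mu^{-1}\sqrt{2(\zeta+r)}$. Since $2\|a_f\|^2\le L(f)$,
$$\|a_f\|\le\delta_0,\qquad\|f-f'\|\le\delta_0\qquad(f,f'\in S_r).\tag{4}$$
Since $\mathcal F$ is the convex hull of $M+1$ points of $[-B,B]^n$,
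$$W(uT)\le B\|u\|\sqrt{2\log(M+1)}\qquad(u\in\mathbb R^n,\ T\subset\mathcal F).\tag{5}$$

The next lemma shows that a set of near-minimizers is small once it is small in the residual-weighted metric. Its splitting step adapts the separating trees of Mendelson and Vershynin (2003). Fix the constants
$$c_1=\mu^2/8,\qquad R=2C_S/c_1,\qquad c_2=c_1^4/(8B^4R^4).$$

**Lemma S2.** *Let $t\in\mathcal F$ and $c_1\delta\ge\sqrt r$. Let $D\subset S_r$ be finite, with*
$$\|f-t\|\le R\delta,\qquad\|a_t(f-f')\|\le c_1\delta\qquad(f,f'\in D).$$
*Then $D$ can be partitioned into at most $(M+1)^{1/c_2}$ sets of diameter at most $\delta$.*

*Proof.* Let $\mathcal N\subset D$ be maximal with pairwise distances exceeding $\delta/2$. It suffices to show that $|\mathcal N|\le(M+1)^{1/c_2}$.

Take $U\subset\mathcal N$ with $|U|\ge2$. Let $F,F'$ be independent and uniform on $U$, and put $\bar F=EF$ and $v_i=\operatorname{Var}F_i$. Convexity of $\mathcal F$ gives $\bar F\in\mathcal F$, so $EL(F)-L(\bar F)\le r$. Apply (2) with $s=\bar F_i$ and $t=F_i$, and average. The linear term vanishes, and we obtain
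$$\frac{\mu^4}n\sum_iv_i\le r+\frac1n\sum_ia_{\bar F,i}^2\,v_i.$$
The left side equals $\frac12\mu^4E\|F-F'\|^2\ge\mu^4\delta^2/16=4c_1^2\delta^2$. On the right, use $a_{\bar F}^2\le2a_t^2+2(\bar F-t)^2$ to get
$$4c_1^2\delta^2\le r+E\|a_t(F-F')\|^2+2\|\bar F-t\|^2\max_iv_i\le2c_1^2\delta^2+2R^2\delta^2\max_iv_i.$$
Hence some coordinate $i$ has $v_i\ge c_1^2/R^2$. This bound does not depend on $\delta$.

Split $U$ into $U_+=\{f\in U:f_i>\bar F_i\}$ and its complement $U_-$. Both are nonempty. Put $p_\pm=|U_\pm|/|U|$. Assign to each point of $\mathcal N$ a weight vector representing it, and let $w_U$ be the average of these vectors over $U$. Then
$$B\sum_\pm p_\pm\|w_{U_\pm}-w_U\|_1\ge E|F_i-\bar F_i|\ge v_i/(2B).$$
Let Ent denote Shannon entropy. The difference $\mathrm{Ent}(w_U)-\sum_\pm p_\pm\mathrm{Ent}(w_{U_\pm})$ is the $p_\pm$-average of the KL divergences from $w_{U_\pm}$ to $w_U$. By Pinsker's and Jensen's inequalities,
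$$\mathrm{Ent}(w_U)-\sum_\pm p_\pm\mathrm{Ent}(w_{U_\pm})\ge\frac{v_i^2}{8B^4}\ge c_2.$$
On the other hand, $\log|U|\le\sum_\pm p_\pm\log|U_\pm|+\log2$. Induction on $|U|$ gives $\log|U|\le\mathrm{Ent}(w_U)/c_2$. Take $U=\mathcal N$ and use $\mathrm{Ent}\le\log(M+1)$. ∎

We now bound $W(T)$ for an arbitrary finite $T\subset S_r$. The construction follows Talagrand's greedy partitioning scheme, except that each cell uses its own metric.

**Step 1: Partitions.** Let $\delta_k=\delta_0R^{-k}$, and let $k_*$ be the least $k\ge0$ with $c_1\delta_{k+1}<\sqrt r$. We construct nested partitions of $T$ at levels $0,\dots,k_*+1$, whose cells at level $k$ have diameter at most $\delta_k$. Level $0$ is $\{T\}$, which is admissible by (4). Level $k_*+1$ consists of singletons. In each cell $A$, fix a point $t_A$ and put $\Phi(A)=W(a_{t_A}A)$.

Let $A$ be a cell at level $k<k_*$. Write $a=a_{t_A}$ and $\epsilon_k=c_1\delta_{k+1}/2$. Let $\mathcal B(t,\epsilon)=\{f:\|a(f-t)\|\le\epsilon\}$. Start from $V_1=A$. As long as $V_j$ is nonempty, choose $t_j\in V_j$ to maximize $W(aH_j)$, where
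$$H_j=V_j\cap\mathcal B(t_j,\epsilon_k/C_S).$$
Then set $D_j=V_j\cap\mathcal B(t_j,\epsilon_k)$ and $V_{j+1}=V_j\setminus D_j$.

Lemma S2, with $t=t_A$ and $\delta=\delta_{k+1}$, splits each $D_j$ into at most $(M+1)^{1/c_2}$ sets of diameter at most $\delta_{k+1}$. These sets are the children of $A$, and we give them the label $j$.

Suppose a nonempty $U\subset D_j$ has diameter at most $\delta_{k+2}=\epsilon_k/C_S$. Since $|a|\le1$, for each $l\le j$ and $f\in U$ we have $U\subset V_l\cap\mathcal B(f,\epsilon_k/C_S)$. The greedy choice then gives $W(aU)\le W(aH_l)$. The points $at_1,\dots,at_j$ are $\epsilon_k$-separated, so (F2) yields
$$\epsilon_k\sqrt{\log j}/C_S\le\Phi(A)-W(aU).\tag{6}$$

**Step 2: Summing the labels.** Fix $f\in T$. Let $A_k$ be its cell at level $k$, and let $j_k$ be the label of $A_{k+1}$, for $k<k_*$. The points $t_{A_k}$ and $t_{A_{k+2}}$ both lie in $A_k$, so their residual vectors are within distance $\delta_k$. By (5), the change of metric costs little:
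$$\Phi(A_{k+2})\le W(a_{t_{A_k}}A_{k+2})+B\delta_k\sqrt{2\log(M+1)}.$$
Apply (6) with $U=A_{k+2}$ to obtain
$$\epsilon_k\sqrt{\log j_k}/C_S\le\Phi(A_k)-\Phi(A_{k+2})+B\delta_k\sqrt{2\log(M+1)}.$$
Sum over $k<k_*$. The $\Phi$ terms telescope and $\Phi\ge0$. By (4) and (5), $\Phi(A_0)$ and $\Phi(A_1)$ are at most $B\delta_0\sqrt{2\log(M+1)}$. Therefore
$$\sum_{k<k_*}\delta_k\sqrt{\log j_k}\le C\delta_0\sqrt{\log(M+1)}.\tag{7}$$

**Step 3: Chaining.** Let $A$ be a cell at level $k<k_*$. Give a child $A'$ with label $j$ the mass $m(A')=\{2j^2(M+1)^{1/c_2}\}^{-1}$. These masses sum to at most one. The variable $\sup_{f\in A'}n^{-1/2}\sum_i\gamma_i(f-t_A)_i$ is $\delta_k$-Lipschitz in $\gamma$ and has mean $W(A')$. By (F1), it exceeds
$$W(A')+\delta_k\big\{\sqrt{2\log(1/m(A'))}+u\big\}$$
with probability at most $m(A')e^{-u^2/2}$. A union bound and integration over $u$ give
$$W(A)\le\max_{A'}\Big\{W(A')+\delta_k\sqrt{2\log(1/m(A'))}\Big\}+2\delta_k.$$
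Iterate this inequality from level $0$ along maximizing children, and use (7). We get
$$W(T)\le C\delta_0\sqrt{\log(M+1)}+\max_AW(A),\tag{8}$$
where the maximum is over cells at level $k_*$.

**Step 4: The last level.** A cell $A$ at level $k_*$ has squared diameter at most $Cr$, and lies in an affine space of dimension at most $\min\{p,M\}$. The Cauchy–Schwarz inequality and (F4), applied to $(\mathcal F-t_A)/(2B)$, give
$$W(A)^2\le C\min\{rp,\ rM,\ \log(e+Mr)\}.$$
This is at most $Cnr\psi$. The claim is immediate if $\psi=\min\{p,M\}/n$. If $\psi=\sqrt{\lambda/n}$, concavity and $r\ge\psi$ give
$$\log(e+Mr)\le\frac r\psi\log(e+M\psi)\le\frac{2\lambda r}\psi=2nr\psi.$$

Thus (8) yields $W(S_r)\le C\delta_0\sqrt{\log(eM)}+C\sqrt{nr\psi}$. By (4), we also have $W(S_r)\le\delta_0\sqrt p$. Taking the better bound and using (1) proves the theorem. ∎

### S4 Proofs of Theorems 3.2 and 4.1

**Lemma S3.** *In the setting of Theorem 3.3, for every $u>0$,*
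$$E\sup_{f\in\mathcal F}\Big\{\frac un\sum_i\gamma_if_i-(L(f)-\zeta)\Big\}\le C_u\,\rho(\zeta).$$

*Proof.* Let $f^*$ minimize $L$, and put $Y_r=\sup_{f\in S_r}un^{-1}\sum_i\gamma_i(f_i-f_i^*)\ge0$. By Theorem 3.3, $EY_r\le r/4$ for all $r\ge r_0:=C_u\rho(\zeta)$, provided $C_u\ge1$ is large enough. By (4) and (F1),
$$E(Y_r-EY_r)^4\le C_u(\zeta+r)^2/n^2.$$
For $r\ge r_0$ it follows that $E(Y_r-r/2)_+\le C_u(\zeta+r)^2/(n^2r^3)$. Split $\mathcal F$ into $S_{r_0}$ and the shells $S_{r_j}\setminus S_{r_j/2}$, where $r_j=2^jr_0$. The expectation in the lemma is at most
$$EY_{r_0}+\sum_{j\ge1}E(Y_{r_j}-r_j/2)_+\le r_0+C_u\Big(\frac{\zeta^2}{n^2r_0^3}+\frac1{n^2r_0}\Big).$$
This is at most $C_ur_0$, since $r_0\ge\max\{1/n,\sqrt{\zeta/n}\}$. ∎

Let $w^*$ minimize OKL over $\mathbb W$, with minimum $\xi$. Define
$$\mathcal E_0(w)=\mathrm{OKL}(w)-\mathrm{OKL}(w^*),\quad\mathcal E_1(w)=\mathrm{KL}(w)-\mathrm{KL}(w^*),\quad\mathcal E_2(w)=\mathrm{CV}(w)-\mathrm{CV}(w^*).$$

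**Lemma S4.** *Under Conditions 1 and 2, for all $\alpha>1$ and distinct $i,j\in\{0,1,2\}$,*
$$E\sup_w\{\mathcal E_i(w)-\alpha\mathcal E_j(w)\}\le C_\alpha\,\rho(\xi).$$

*Proof.* Put $\Omega=\xi-E\zeta=E\sup_w(-\mathcal E_1)\ge0$.

*The design.* We use symmetrization with an offset, as in Liang, Rakhlin and Sridharan (2015). Draw an independent design $x_1',\dots,x_n'$. Let $\mathrm{KL}_{2n}$ be the in-sample divergence on the pooled design, with minimum $\zeta_{2n}$. Write $\kappa_w(x)=\kappa(q(x),x^\top\beta(w))$.

Exchanging $x_i$ with $x_i'$ leaves $\mathrm{KL}_{2n}$ unchanged. So for real $u$ and independent random signs $\varepsilon_i$, Jensen's inequality gives
$$\begin{aligned}E\sup_w\{u(\mathcal E_0-\mathcal E_1)-\mathcal E_0-\mathcal E_1\}\le{}&E\sup_w\Big\{\frac un\sum_i\varepsilon_i[\kappa_w(x_i')-\kappa_w(x_i)]-2[\mathrm{KL}_{2n}(w)-\zeta_{2n}]\Big\}\\&+2(\xi-E\zeta_{2n}).\end{aligned}$$
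Since $|\kappa'|\le1$, (F3) and Lemma S3 on the pooled design bound the first term by $C_uE\rho(\zeta_{2n})$. A minimum of an average is at least the average of the minima, so $E\zeta\le E\zeta_{2n}\le\xi$. As $\rho$ is concave and increasing,
$$E\sup_w\{(u-1)\mathcal E_0-(u+1)\mathcal E_1\}\le C_u\rho(\xi)+2\Omega.\tag{9}$$
For $u=2$, the left side is at least $3\Omega$, because $\mathcal E_0\ge0$. Hence $\Omega\le C\rho(\xi)$. Taking $u=\pm(\alpha+1)/(\alpha-1)$ in (9) now proves the lemma for $\{i,j\}=\{0,1\}$.

*The labels.* Up to a term free of $w$, we have $\mathrm{CV}(w)=\mathrm{KL}(w)-Z(w)$, where
$$Z(w)=\frac1n\sum_i\{z_i-q(x_i)\}\,h(x_i^\top\beta(w)).$$
Since $|h'|\le1$, (F3) and Lemma S3 give, for real $u$,
$$E\Big[\sup_w\{uZ(w)-(\mathrm{KL}(w)-\zeta)\}\,\Big|\,x_1,\dots,x_n\Big]\le C_u\rho(\zeta).\tag{10}$$
Taking expectations and using $EZ(w^*)=0$, we obtain
$$E\sup_w\{u(\mathcal E_2-\mathcal E_1)-\mathcal E_1\}\le C_u\rho(\xi)+\Omega.$$
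The choices $u=1/(\alpha-1)$ and $u=-\alpha/(\alpha-1)$ prove the lemma for $\{i,j\}=\{1,2\}$. The case $\{0,2\}$ follows by combining the other two, each with $\sqrt\alpha$ in place of $\alpha$. ∎

**Proof of Theorem 3.2.** Since $\mathcal E_2(\hat w)\le0$, Lemma S4 gives $E\mathcal E_0(\hat w)\le C\rho(\xi)$. For the in-sample bound, let $\tilde w$ minimize KL. The inequality $\mathrm{CV}(\hat w)\le\mathrm{CV}(\tilde w)$ implies
$$\mathrm{KL}(\hat w)-\zeta\le2Z(\hat w)-\{\mathrm{KL}(\hat w)-\zeta\}-2Z(\tilde w).$$
The last term has conditional mean zero, so (10) completes the proof. ∎

**Proof of Theorem 4.1.** Given the data outside fold $k$, the candidates for that fold are fixed. Let $\xi_k$ be their oracle divergence, and define $\mathcal E_{0,k}$ and $\mathcal E_{2,k}$ as above, using fold $k$ as the sample. Put
$$U_k=\sup_w(\mathcal E_{0,k}-\alpha\mathcal E_{2,k})+\alpha\sup_w(\mathcal E_{2,k}-\alpha\mathcal E_{0,k}).$$
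Replacing $n$ by $n/K$ multiplies $\rho$ by at most $K$. Lemma S4 therefore gives $EU_k\le C_{\alpha,K}E\rho(\xi_k)$.

Let bars denote averages over $k$. Since $\hat w_K$ minimizes $\bar{\mathcal E}_2$,
$$\bar{\mathcal E}_0(\hat w_K)\le\alpha^2\min_w\bar{\mathcal E}_0(w)+\bar U.$$
Now $\bar{\mathcal E}_0=\Delta-(\bar\xi-\xi^*)$ and $0\le\bar\xi-\xi^*\le\min_w\Delta(w)$. With $\Delta_0=E\min_w\Delta(w)$, concavity of $\rho$ gives
$$E\Delta(\hat w_K)\le\alpha^2\Delta_0+C_{\alpha,K}\big\{\rho(\xi^*)+\sqrt{\Delta_0d/n}\big\}.$$
Take $\alpha^2=1+\epsilon/2$. The last term contributes at most $\epsilon\Delta_0/2+C_{\epsilon,K}d/n$, and (1) proves the first inequality.

For sharpness, use as sources the $M$ candidates given by Theorem 3.1 with $M-1$ in place of $M$. This changes $\rho$ by at most a constant factor. By property (ii), $\min_w\Delta(w)=0$. Moreover, $E\Delta(\hat w_K)$ is the expected regret of $\hat\beta_{[k]}(\hat w_K)$ with $k$ chosen at random, so property (iii) applies.

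Finally, $|\kappa''|\le1/4$ implies
$$\mathrm{OKL}(\beta+v)+\mathrm{OKL}(\beta-v)\le2\,\mathrm{OKL}(\beta)+\tfrac14E_x(x^\top v)^2.$$
Take $\beta=\hat\beta_{[k]}(\hat w_K)$ and $v=\hat\beta-\beta$. Use $\mathrm{OKL}(\beta-v)\ge\xi^*$ and average over $k$. ∎

### S5 Proof of Theorem 4.2

The first step is the deterministic inequality for $Q$-aggregation, which appears for squared loss in Bellec (2018). Let $P$ and $P_n$ denote population and sample averages, and put
$$\Gamma_\nu=\Lambda(z,q_\nu)-\Lambda(z,q_{w^*}),\qquad v_\nu=\int(q_w-q_{w^*})^2\,\nu(dw).$$
The second derivative of $\Lambda$ in $u$ is at least one. Optimality of $\hat\nu$ along the segment to the point mass at $w^*$ gives
$$2P_n\Lambda(z,q_{w^*})\ge Q(\hat\nu)+\tfrac12P_n(q_{\hat\nu}-q_{w^*})^2.$$
Strong convexity also gives
$$Q(\hat\nu)\ge2P_n\Lambda(z,q_{\hat\nu})+\tfrac12P_n\int(q_w-q_{\hat\nu})^2\,\hat\nu(dw).$$
Together these imply $P_n\Gamma_{\hat\nu}\le-P_nv_{\hat\nu}/4$. The regret $P\Gamma_{\hat\nu}$ is therefore at most
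$$\sup_\nu\big\{(P-P_n)(\Gamma_\nu+v_\nu/8)-(P+P_n)v_\nu/8\big\}.$$

Symmetrize as in Lemma S4, and index the pooled sample by $i\le2n$. Since $\Lambda$ is Lipschitz on $[G(-B),G(B)]$, (F3) bounds the expected regret by
$$E\sup_\nu\Big\{\frac Cn\sum_{i\le2n}\big[\gamma_iq_\nu(x_i)+\gamma_i'v_\nu(x_i)\big]-\frac1{8n}\sum_{i\le2n}v_\nu(x_i)\Big\},$$
where the $\gamma_i'$ are further independent standard normal variables.

The expression in braces is linear in $\nu$, so we may restrict to point masses. For the point mass at $w$, both $q_\nu(x_i)$ and $v_\nu(x_i)$ are Lipschitz functions of $f_i=x_i^\top\beta(w)$. With $f_i^*=x_i^\top\beta(w^*)$, we also have
$$v_\nu(x_i)\ge\mu^2(f_i-f_i^*)^2\ge8\mu^2\kappa(G(f_i^*),f_i).$$
Apply (F3) once more, and then Lemma S3 on the pooled design with $q_i=G(f_i^*)$. For this choice $\zeta=0$, so the bound is $C\psi$. ∎
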